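# Gaussian estimators of random effects in fractional diffusion processes with unknown individual drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ fractional diffusions observed on $[0,T]$. Each subject responds to a known periodic input through a random effect $\phi_i$, and each has its own unknown nonparametric drift. The drifts are periodic, or else mean reverting and affine outside a bounded interval. For every Hurst index $H\in(0,1)$ we construct, from a single path, a randomized estimator of $\phi_i$ whose law is within $C\exp(-cT^{\min(1,2-2H)})$ of $\mathcal N(\phi_i,\bar v/T)$ in total variation. The constant $\bar v$ is known and does not depend on the drift. We deduce the minimax $L^2$-risk for the density of the random effects, up to constants, whenever $T$ exceeds a power of $\log N$.

## 1 Introduction

Fractional Brownian motion (fBm) is the standard model for noise with memory, in fields ranging from hydrology to physiology. It is the centered Gaussian process $W^H$ with $W^H_0=0$ and $\mathbb E(W^H_t-W^H_s)^2=|t-s|^{2H}$, where $0<H<1$. Inference for equations driven by fBm is best understood for parametric drifts [13, 18], including Ornstein–Uhlenbeck drifts with a periodic input [1, 6]. For nonparametric drifts, see [5].

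When many subjects are followed, their differences are described by random effects. For Brownian noise, kernel and deconvolution estimators of the density $f$ of these effects go back to Comte, Genon-Catalot and Samson [4]; see the review [7]. El Omari, El Maroufy and Fuchs [9] introduced the fractional model with drift $a(x)+\phi_i b(t)$ and raised the problem of estimating $f$ when $a$ is unknown. They assume that $H>1/2$ and that the contribution of $a$ along the path is negligible. For $f$ of smoothness $\beta$, they state the usual rate when $T\ge N^{(2\beta+3)/(2\beta+1)}$. They leave open the case $H<1/2$ and drifts that are nonlinear in the effect. The later work [3] takes $a$ to be known.

A mean-reverting drift is not negligible (see Section 4), and there is little reason for it to be the same in all subjects. We therefore give each subject its own unknown function $a_i$. This is an incidental parameter problem [19, 20] with $N$ infinite-dimensional nuisance parameters. Asymptotically normal estimators of the $\phi_i$ would not solve it, because any systematic error in their laws survives averaging over subjects.

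Our main result is that the unknown drift can be removed almost exactly. Under the assumptions of Section 2, one path yields a randomized statistic with
$$d_{TV}\big(\mathcal L(\widehat\phi_i),\,\mathcal N(\phi_i,\bar v/T)\big)\le Ce^{-cT^\kappa},\qquad \kappa=\min(1,2-2H),$$
uniformly in $a_i$ and $\phi_i$. The same holds for smooth linear functionals of $a_i$. The bound needs only the Hölder regularity that appears in the well-posedness theory of [23]. As a consequence, when $T^\kappa\ge C\log N$ the minimax squared $L^2$-risk for $f$ is of order
$$N^{-2\beta/(2\beta+1)}+\big(T\log(e+NT^{-\beta-1/2})\big)^{-\beta}.$$
Thus the usual rate is attained if and only if $T\gtrsim N^{2/(2\beta+1)}$, whatever $H$ is.

Two earlier ideas underlie the construction. Novikov [22] obtained exactly Gaussian estimators in one-parameter Brownian models by fixing the bracket of a martingale. Deshpande, Mackey, Syrgkanis and Taddy [8] reduced the bias of finite-dimensional adaptive regression by choosing predictable weights through a gradient recursion; see also [12], and [17] for a semiparametric problem with known sampling probabilities. Here the regressors are infinite-dimensional, their law is unknown, and they depend on the whole past through a kernel that is not integrable when $H<1/2$. The main work is to find a recursion that contracts nevertheless, at a rate independent of the dimension.

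Section 2 sets out the model. Subsection 3.1 constructs the estimators of the random effects, and Subsection 3.2 treats their density. Section 4 applies the method to the Langevin equation of [9] and to nonlinear effects. Section 5 contains concluding remarks. The probabilistic lemmas are proved in the appendix.

## 2 Model and notation

Let $W^{H,1},\dots,W^{H,N}$ be independent fBms. We observe
$$dX^i_t=\big(a_i(X^i_t)+\phi_i b(t)\big)dt+dW^{H,i}_t,\qquad X^i_0=x_i,\quad 0\le t\le T. \tag{1}$$
Put
$$\alpha=\tfrac12-H,\qquad \theta=1-\tfrac1{2H},\qquad \kappa=\min(1,2-2H),\qquad \nu=\tfrac{1-H}2 .$$
Note that $\max(\alpha,0)<\nu<1/2$. Fix $M\ge1$ and $\max(\theta,0)<\gamma\le1$. We assume the following.

**A₁.** The input $b$ is known, periodic, piecewise Lipschitz and not a.e. constant, and $|b|\le1$.

**A₂.** We have $a_i(x)=a_{0,i}-\lambda_ix+p_i(x)$ with $p_i$ Lipschitz. The numbers $|x_i|$, $|\phi_i|$, $|a_{0,i}|$ and $\|p_i\|_{C^\gamma}$ are at most $M$. All subjects belong to the same known case below.

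- (C) $1/M\le\lambda_i\le M$, and $p_i$ vanishes outside $[-M,M]$.
- (P) $\lambda_i=0$, and $p_i$ is $2\pi$-periodic with mean zero.

The Lipschitz property only makes (1) pathwise solvable; no bound depends on the Lipschitz constant. The constants $c,C>0$ depend only on $H,M,\gamma,b$ and on the fixed data of each statement. An event is *negligible* if its probability is at most $Ce^{-cT^\kappa}$. When considering one subject we drop the index $i$, write $W$ for the fBm, and treat $(a,\phi,x)$ as deterministic.

We use the following standard facts [13, 18, 21, 23]. There is a Brownian motion $B$, with the same filtration $(\mathcal F_t)$ as $W$, such that $W_t=\int_0^tK(t,s)\,dB_s$, where
$$K(t,s)\asymp(t-s)^{-\alpha}\ \ (t/2\le s<t),\qquad \partial_tK(t,s)=-c_H'\alpha\,(s/t)^\alpha(t-s)^{-\alpha-1}. \tag{2}$$
In particular $\operatorname{Var}(W_t\mid\mathcal F_s)\ge c(t-s)^{2H}$. If $g$ is piecewise Hölder of order greater than $\max(-\alpha,0)$, then
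$$\int_0^tg=\int_0^tK(t,s)\,\mathcal Kg(s)\,ds,\qquad \mathcal Kg(t)=c_Ht^{-\alpha}\frac d{dt}\int_0^t(t-s)^\alpha s^\alpha g(s)\,ds. \tag{3}$$
For any $r\in(0,t]$, away from the jumps of $g$,
$$\frac{\mathcal Kg(t)}{c_H}=r^\alpha g(t)+\alpha\int_{t-r}^t\frac{(s/t)^\alpha g(s)-g(t)}{(t-s)^{1-\alpha}}\,ds+\alpha\int_0^{t-r}\frac{(s/t)^\alpha g(s)}{(t-s)^{1-\alpha}}\,ds. \tag{4}$$
The process
$$Y_t=\int_0^t\mathcal K[a(X)+\phi b](s)\,ds+B_t$$
is a known non-anticipating transform of $X$, so it is observed.

For $t\in[T/2,T]$ put $Ag(t)=(T/t)^\alpha\mathcal Kg(t)$. By (3), $A$ maps constants to constants. Its kernel off the diagonal satisfies
$$|A(t,s)|+(t-s)|\partial_tA(t,s)|\le C(s/T)^\alpha(t-s)^{\alpha-1},\qquad s<t. \tag{5}$$

Let $\mathbb G=\mathbb R$ in case (C) and $\mathbb G=\mathbb R/2\pi\mathbb Z$ in case (P). We write functions on $\mathbb G$ as $g(x)=\int\widehat g(\xi)e^{\mathrm i\xi x}d\xi$, where $d\xi$ is counting measure on $\mathbb Z$ in case (P). Put $\langle\xi\rangle=(1+\xi^2)^{1/2}$. To a triple $h=(h_1,h_2,h_3)$ we associate
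$$h(t,x)=h_1b(t)-h_2x+h_3(x),\qquad \|h\|^2=h_1^2+h_2^2+\int\langle\xi\rangle^{2\theta}|\widehat h_3(\xi)|^2d\xi .$$
Let $\mathbb H_D$ be the finite-dimensional Hilbert space of real triples in which $h_3$ is continuous and piecewise linear on a uniform grid of $D$ cells. In case (C), the grid covers $[-M,M]$ and $h_3$ vanishes outside it. In case (P), the grid covers $\mathbb G$, $h_3$ has mean zero, and $h_2=0$. Define observable vectors $A_t,\mathcal O(w)\in\mathbb H_D$ by
$$\langle A_t,h\rangle=A[h(\cdot,X_\cdot)](t),\qquad \langle\mathcal O(w),h\rangle=\int w(s)h(s,X_s)\,ds .$$
No constant below depends on $D$.

## 3 Main results

### 3.1 Estimators of the random effects

Fix a functional $\Lambda(h)=g_1h_1+g_2h_2+\int_{\mathbb G}g_3h_3$, with $g_1,g_2\in\mathbb R$ and $g_3\in C_c^\infty(\mathbb G)$.

**Theorem 3.1.** *Let $H\in(0,1)$ and assume **A₁** and **A₂**. There are a constant $\bar v$ and, for each $T\ge1$, a statistic $\widehat\Lambda_T$ such that*
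$$\sup_{a,\phi,x}\ d_{TV}\Big(\mathcal L(\widehat\Lambda_T),\ \mathcal N\big(\Lambda(\phi,\lambda,p),\,\bar v/T\big)\Big)\le Ce^{-cT^\kappa}. \tag{6}$$
*The statistic uses one path on $[0,T]$ and one independent standard normal variable.*

The theorem rests on the following construction of weights. Put $t_0=\lceil T/2\rceil$.

**Proposition 3.2.** *There are $c_*>0$ and $\bar C\ge1$ with the following property, for all large $T$ and all $D$. Given an $\mathcal F_{t_0}$-measurable $\mu_0\in\mathbb H_D$, one can compute from $\mu_0$ and $X$ an adapted weight $\psi$ on $[t_0,T]$ such that*
$$\int\psi_t\,dt=0,\qquad V:=\int(T/t)^{2\alpha}\psi_t^2\,dt\le\bar CT, \tag{7}$$
*and such that the event*
$$\Big\{\|\mu_0\|\le c_*T,\ \ \Big\|\mu_0+\int\psi_tA_t\,dt\Big\|>e^{-c_*T}\Big\}$$
*is negligible.*

*Proof.* **Step 1: the recursion.** Fix an integer $\ell$ such that $\ell-3$ is at least the period of $b$. An integer $L\ge2$ and constants $\Gamma,\eta>0$ will be chosen later, in that order.

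Put $t_j=t_0+j\ell$, and let $n$ be the largest integer with $t_{nL}\le T$. *Window* $j$ is $[t_j,t_{j+1}]$. For $0\le k<n$, *block* $k$ consists of the windows $kL\le j<(k+1)L$. Its first $L-1$ windows are its *working* windows. Define
$$J_j=[t_j+3,t_{j+1}],\qquad R_j=\mathcal O\big(A(t_j+1,\cdot)\mathbf 1_{[0,t_j]}\big).$$
Thus $R_j$ is the part of $A_{t_j+1}$ that comes from the path before $t_j$.

Suppose that $\mu_k$ is defined. On block $k$ put $Q_t=A_t-R_{kL}$ and $h^k=\mu_k/\|\mu_k\|$, taking a fixed unit vector if $\mu_k=0$. Define $u$ window by window, writing $\Psi_j=\int_{t_{kL}}^{t_j}u$.

- On a working window $j$, let
$$u^0_t=\langle Q_t,h^k\rangle-\Psi_j/\ell,\qquad t\in J_j. \tag{8}$$
Set $u=u^0$ on $J_j$ until the first time $t$ at which $\int_{t_j+3}^t(u^0)^2=1$ or $\|\int_{t_j+3}^tu^0Q\|=\Gamma$. Set $u=0$ on the rest of the window.
- On the last window, set $u=-\Psi\chi_k$. Here $\Psi$ is the integral of $u$ over the working windows. The function $\chi_k$ is a fixed smooth probability density on $(0,1)$, translated to the last unit interval of the block.

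With integrals taken over block $k$, put
$$d_k=\int uQ,\qquad \eta_k=\eta\min(1,\|\mu_k\|),\qquad \psi=-\eta_ku,\qquad \mu_{k+1}=\mu_k-\eta_kd_k .$$
Set $\psi=0$ after $t_{nL}$.

On each block, $\int u=0$, $|\Psi_j|\le L\sqrt\ell$ and $\int u^2\le CL^2$. This gives (7). It also gives $d_k=\int u_tA_t\,dt$, so that $\mu_n=\mu_0+\int\psi_tA_t\,dt$.

**Step 2: a pathwise inequality.** On a working window we have $(\Psi_{j+1}-\Psi_j)^2\le\ell\int_{J_j}u^2$. Hence, wherever the stop occurs,
$$\int_{J_j}u\langle Q,h^k\rangle=\int_{J_j}u^2+\frac{\Psi_j(\Psi_{j+1}-\Psi_j)}{\ell}\ge\frac12\int_{J_j}u^2+\frac{\Psi_{j+1}^2-\Psi_j^2}{2\ell}.$$
Let $\mathcal E_k$ be the integral of $u^2$ over the working windows, and let $\Xi_k=\|\int\chi_kQ\|$. Summing over the block gives
$$\langle d_k,h^k\rangle\ge\frac{\mathcal E_k}2+\frac{\Psi^2}{2\ell}-|\Psi|\Xi_k\ge\frac{\mathcal E_k-\ell\,\Xi_k^2}2,\qquad \|d_k\|\le L\Gamma+L\sqrt\ell\,\Xi_k. \tag{9}$$

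**Step 3: choice of constants.** The appendix defines an $\mathcal F_{t_j}$-measurable event that window $j$ is *good*. By Lemma A.2, outside a negligible event, at least half of the working windows are good and
$$\sum_k\Xi_k^2\le C_1L^{2\nu}n .$$
By Lemma A.5, if $\Gamma$ is large enough in terms of $L$, every good window satisfies $\mathbb P(\int_{J_j}u^2\ge c_0\mid\mathcal F_{t_j})\ge p_0$. The constants $C_1,c_0,p_0$ do not depend on $L$.

Apply Azuma's inequality to the indicators of the events $\{\int_{J_j}u^2\ge c_0\}$. Outside a negligible event,
$$\sum_k\mathcal E_k\ge c_0p_0(L-1)n/4 .$$
Since $2\nu<1$, (9) lets us fix $L$ so that these bounds imply $\sum_k\langle d_k,h^k\rangle\ge2n$. Next fix $\Gamma$. Finally fix $\eta$ so small that the same bounds imply $\eta\sum_k\|d_k\|^2\le2n$.

**Step 4: contraction.** Let $\Phi(z)=\frac12\log z$ for $0<z\le1$ and $\Phi(z)=\sqrt z-1$ for $z\ge1$. This function is concave, and $\Phi'(r^2)=1/(2r\min(1,r))$. If some $\mu_k$ vanishes, then $\mu_n=0$. Otherwise concavity gives
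$$\Phi(\|\mu_{k+1}\|^2)-\Phi(\|\mu_k\|^2)\le-\eta\langle d_k,h^k\rangle+\tfrac12\eta^2\|d_k\|^2 .$$
Outside a negligible event, the right sides sum to at most $-\eta n$. Then $\|\mu_0\|\le\eta n/2$ implies $\|\mu_n\|\le e^{-\eta n/2}$. For large $T$ we have $n\ge T/(4L\ell)$, so we may take $c_*=\eta/(8L\ell)$. ∎

*Proof of Theorem 3.1.* We may assume that $T$ is large. Take $D=\lceil e^T\rceil$, and let $\Lambda_D\in\mathbb H_D$ represent $\Lambda$. Its norm is bounded, so there is a constant $\epsilon>0$ with $\epsilon\|\Lambda_D\|\le c_*$. Apply Proposition 3.2 to $\mu_0=-\epsilon T\Lambda_D$. With $G$ the independent normal variable, define
$$\widehat\Lambda_T=\frac1{\epsilon T}\Big[\int(T/t)^\alpha\psi_t\,dY_t+(2\bar CT-V)^{1/2}G\Big]. \tag{10}$$

Let $p_D$ be the piecewise linear interpolant of $p$, centered in case (P), and put $h_D=(\phi,\lambda,p_D)$. Then $\|p_D\|_{C^\gamma}\le C$, and hence $\|h_D\|\le C$ because $\gamma>\theta$. Fix $\gamma'\in(\max(\theta,0),\gamma)$. Interpolation gives $\|p-p_D\|_{C^{\gamma'}}\le CD^{\gamma'-\gamma}$. Also $\mathbb E(X_t-X_s)^2\le C|t-s|^{2H}$ for $|t-s|\le1$. So (4) with $r=1$ yields
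$$\mathbb E\,\big|A[(p-p_D)(X)](t)\big|^2\le CTD^{2(\gamma'-\gamma)}. \tag{11}$$

The constant $a_0$ disappears from (10) because $\int\psi=0$. Therefore
$$\int(T/t)^\alpha\psi\,dY=\epsilon T\Lambda(\phi,\lambda,p)+\mathcal M+\Delta,\qquad \mathcal M=\int(T/t)^\alpha\psi\,dB,$$
where
$$\Delta=\langle\mu_n,h_D\rangle+\epsilon T\int g_3(p_D-p)+\int\psi\,A[(p-p_D)(X)]\,dt .$$
Proposition 3.2 and (11) give $\mathbb E\min(1,|\Delta|)\le Ce^{-cT^\kappa}$.

The bracket $V$ of $\mathcal M$ is bounded, so $\mathbb E[e^{\mathrm iz\mathcal M+z^2V/2}\mid\mathcal F_{t_0}]=1$ for all real $z$. Let $G',G''$ be further independent standard normal variables. It follows that $\mathcal M+(\bar CT-V)^{1/2}G'$ has exactly the law $\mathcal N(0,\bar CT)$ and is independent of $\mathcal F_{t_0}$.

The law of (10) is unchanged if its last term is replaced by $(\bar CT-V)^{1/2}G'+(\bar CT)^{1/2}G''$. Conditioning on everything except $G''$ shows that deleting $\Delta$ then changes the law by at most $\mathbb E\min(1,|\Delta|)$ in total variation. This proves (6) with $\bar v=2\bar C/\epsilon^2$. ∎

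Write $\widehat\phi_i$ for the statistic of subject $i$ when $\Lambda(h)=h_1$, using independent auxiliary variables. Total variation is subadditive over products, which gives the next statement.

**Corollary 3.3.** *For any deterministic $(a_i,\phi_i,x_i)_{i\le N}$ satisfying **A₂**, the law of $(\widehat\phi_1,\dots,\widehat\phi_N)$ is within $CNe^{-cT^\kappa}$ of $\bigotimes_i\mathcal N(\phi_i,\bar v/T)$. In particular, the law of*
$$\sqrt{NT/\bar v}\ \cdot\frac1N\sum_i(\widehat\phi_i-\phi_i)$$
*is within the same distance of $\mathcal N(0,1)$.*

Thus every test or confidence set for the Gaussian sequence model applies to (1), with vanishing additional error as $N\to\infty$ with $T^\kappa\ge C\log N$.

### 3.2 Kernel density estimators

Now let the triples $(a_i,\phi_i,x_i)$ be i.i.d. and independent of the noises. The dependence between $a_i$, $\phi_i$ and $x_i$ is arbitrary. Let $f$ be the density of $\phi_i$.

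For $\beta>0$, let $l$ be the largest integer strictly below $\beta$. Let $\mathcal S(\beta,L_0)$ be the Nikol'skii class of densities on $\mathbb R$ that are supported in $[-M,M]$ and satisfy
$$\|f^{(l)}(\cdot+t)-f^{(l)}\|_2\le L_0|t|^{\beta-l}\qquad\text{for all }t.$$
We take $L_0$ large enough in terms of $\beta$. Define
$$\mathcal R(N,v)=N^{-2\beta/(2\beta+1)}+\Big(\frac v{\log(e+Nv^{\beta+1/2})}\Big)^\beta .$$
The deconvolution kernel estimator with bandwidth $1/m$ is
$$\widehat f(x)=\frac1{2\pi N}\sum_{i=1}^N\int_{-m}^m e^{\mathrm iz(\widehat\phi_i-x)+vz^2/2}\,dz. \tag{12}$$
The next proposition follows the classical theory of deconvolution [11]. See [10] for vanishing error variance and [15] for an analogous question in binomial mixtures. We include the proof because we need uniformity in $v$.

**Proposition 3.4.** *Let $N\ge2$.*

*(i) Suppose that the $\widehat\phi_i$ are i.i.d., with law within $C/\sqrt N$ of $f*\mathcal N(0,v)$ in total variation, where $f\in\mathcal S(\beta,L_0)$. For a suitable $m=m(N,v,\beta)$, we have $\mathbb E\|\widehat f-f\|_2^2\le C\mathcal R(N,v)$.*

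*(ii) Suppose that $v\le1$ and $\log N\le1/(64v)$. Every estimator based on $N$ independent observations from $f*\mathcal N(0,v)$ has maximal risk at least $c\mathcal R(N,v)$ over $\mathcal S(\beta,L_0)$.*

*Proof.* Put $s=Nv^{\beta+1/2}$.

(i) The Nikol'skii condition bounds the squared $L^2$-norm of the frequencies of $f$ above $m$ by $Cm^{-2\beta}$. By Plancherel's identity, the risk is at most $C(m^{-2\beta}+me^{vm^2}/N)$. If $s\le e$, take $m=N^{1/(2\beta+1)}$, so that $vm^2$ is bounded. If $s>e$, take $m^2=(\log s)/(2v)$. The second term is then at most $Cv^\beta(s^{-1}\log s)^{1/2}\le C(v/\log s)^\beta$.

(ii) The lower bound $cN^{-2\beta/(2\beta+1)}$ holds even for direct observations [24]. It suffices when $s<1$, so assume $s\ge1$. Put $k=\lceil\log(e+s)\rceil$ and $m=C_0\sqrt{k/v}$. Since $kv\le C$, a large constant $C_0$ ensures $3k/m\le1/2$.

Take a nonzero $\varrho\in C_c^\infty(0,1)$, and let $\mathsf T$ be translation by $1/m$. Define
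$$g_0=\sum_{j=0}^{2k-1}(-1)^j\varrho(m\,\cdot-j),\qquad g=\Big(\frac{1-\mathsf T}2\Big)^kg_0 .$$
The function $g$ is a combination of $3k$ disjoint bumps. Its coefficients have modulus at most one, with equality for $k\le j<2k$. Hence $\|g\|_1\asymp\|g\|_2^2\asymp k/m$. Also $\int g=0$. With $\varphi_v$ the $\mathcal N(0,v)$ density, Plancherel's identity gives
$$\|g*\varphi_v\|_2^2\le\|g_0\|_2^2\,\sup_z\Big(\frac z{2m}\Big)^{2k}e^{-vz^2}\le C\frac km\,e^{-2k}.$$

Let $f_0$ be a smooth density supported in $[-1,1]$, with $f_0\ge1/2$ on $[-\frac12,\frac12]$. Place of order $m/k$ disjoint translates $g^{(j)}$ of $g$ in $[-\frac14,\frac14]$, and put
$$f_\omega=f_0+\epsilon m^{-\beta}\sum_j\omega_jg^{(j)},\qquad \omega_j\in\{0,1\}.$$
For a small constant $\epsilon$, these densities belong to $\mathcal S(\beta,L_0)$ and are at least $f_0/2$.

On $[-\frac12,\frac12]$ we have $f_0*\varphi_v\ge c$. Outside this interval, $|g*\varphi_v|\le Cf_0*\varphi_v$, and the integral of $|g*\varphi_v|$ is at most $2\|g\|_1e^{-1/(32v)}$. So if $\omega$ and $\omega'$ differ in one coordinate,
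$$N\chi^2(f_\omega*\varphi_v,\,f_{\omega'}*\varphi_v)\le C\epsilon^2Nm^{-2\beta-1}k\,(e^{-2k}+N^{-2})\le C\epsilon^2 .$$
The last step uses $Nm^{-2\beta-1}\le s\le\min(e^k,N)$. Assouad's lemma [24] gives the lower bound $cm^{-2\beta}\asymp(v/k)^\beta$. ∎

**Theorem 3.5.** *Let $H\in(0,1)$ and assume **A₁**. There is a constant $C$ such that, for $N\ge2$ and $T^\kappa\ge C\log N$,*
$$\inf_{\widetilde f}\ \sup\ \mathbb E\|\widetilde f-f\|_2^2\ \asymp\ N^{-2\beta/(2\beta+1)}+\big(T\log(e+NT^{-\beta-1/2})\big)^{-\beta}.$$
*The supremum is over all laws of $(a_i,\phi_i,x_i)$ that satisfy **A₂** and have $f\in\mathcal S(\beta,L_0)$. The estimator (12) with $v=\bar v/T$ attains this rate.*

*Proof.* For the upper bound, apply Theorem 3.1 conditionally on $(a_i,\phi_i,x_i)$, and then Proposition 3.4(i).

For the lower bound, let $\bar b$ be the mean of $b$ and put $b_0=b-\bar b$. Take $x_i=0$, $p_i=0$, $a_{0,i}=-\phi_i\bar b$ and a known common value of $\lambda_i$. Observing $X^i$ is then equivalent to observing $\phi_i\int_0^\cdot\mathcal Kb_0+B^i$. This experiment has a sufficient statistic with law $\mathcal N(\phi_i,1/I_T)$, where $I_T=\int_0^T(\mathcal Kb_0)^2\le CT$ by Lemma A.4. The paths can therefore be simulated from a sample of $f*\mathcal N(0,c/T)$, and Proposition 3.4(ii) applies. ∎

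**Remark 3.6.** The second term is at most a constant times the first exactly when $NT^{-\beta-1/2}$ is bounded. The minimax risk is nonincreasing in $T$. Hence $T\gtrsim N^{2/(2\beta+1)}$ is necessary and sufficient for the rate that is available when the $\phi_i$ are observed.

## 4 Examples

**The Langevin equation with constant input.** Consider
$$dX_t=\big(\phi-\lambda X_t+p(X_t)\big)dt+dW_t, \tag{13}$$
with $\lambda$ and $p$ unknown as in case (C). Here $b=1$, and we must set $a_0=0$ to identify $\phi$. The case $p=0$ is the model simulated in [9]. The estimator used there is $(X_T-X_0)/T$. It tends to zero for every fixed $\lambda>0$, because $X_T$ is bounded in $L^2$; the simulations in [9] have $\lambda T\le0.3$. Proposition 3.2 supplies the missing correction.

**Proposition 4.1.** *In model (13), for every $H\in(0,1)$, there is a randomized statistic whose law is within $Ce^{-cT^\kappa}$ of $\mathcal N(\phi,v_T)$, with known $v_T\asymp T^{-\kappa}$. If $T^\kappa\ge C\log N$, then $f$ can be estimated with risk at most $C\mathcal R(N,T^{-\kappa})$. For $H\ge1/2$ this rate is minimax.*

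*Proof.* Work in the subspace $h_1=0$. Proposition 3.2 remains valid, since the nonconstancy of $b$ is used in Lemma A.5 only for the coordinate $h_1$. Take $\mu_0=\epsilon\,\mathcal O(\mathbf 1_{[0,t_0]})$. By Lemma A.1 and the Cauchy–Schwarz inequality, a small $\epsilon$ gives $\|\mu_0\|\le c_*T$ outside a negligible event. Put
$$\widehat\phi=\frac{X_{t_0}-X_0}{t_0}+\frac1{\epsilon t_0}\Big[\int(T/t)^\alpha\psi\,dY+(2\bar CT-V)^{1/2}G\Big].$$
The total contribution of $h_D=(0,\lambda,p_D)$ is $\langle\mu_n,h_D\rangle/(\epsilon t_0)$. The proof of Theorem 3.1 now applies, with the additional $\mathcal F_{t_0}$-measurable Gaussian term $W_{t_0}/t_0$. It gives
$$v_T=t_0^{2H-2}+\frac{2\bar CT}{(\epsilon t_0)^2}.$$
The claims about $f$ follow from Proposition 3.4. For the lower bound, take the drift to be known, in which case $I_T=\int_0^T(\mathcal K1)^2\asymp T^{2-2H}$. ∎

**Nonlinear random effects.** Suppose that $p_i=p(\cdot,\vartheta_i)$, where $\vartheta_i$ lies in a compact interval. Suppose also that, for some $g_3$, the map $F(\vartheta)=\int g_3(x)p(x,\vartheta)\,dx$ is a smooth diffeomorphism on a neighborhood of this interval. Theorem 3.1 gives a Gaussian measurement of $F(\vartheta_i)$, up to the error in (6). Let $T^\kappa\ge C\log N$. Proposition 3.4(i), whose proof does not use the support of $f$, and a change of variables then estimate a density of $\vartheta_i$ of smoothness $\beta$ with risk at most $C\mathcal R(N,1/T)$. One example is a random location, $p(x,\vartheta)=p_0(x-\vartheta)$ with $\int p_0\ne0$, in case (C). There we take $g_3(x)=x$ on $[-M,M]$.

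## 5 Concluding remarks

For every Hurst index, one path of (1) contains a Gaussian measurement of its random effect with known variance, up to an error $Ce^{-cT^\kappa}$. Once $T^\kappa\ge C\log N$, the $N$ unknown drift functions therefore leave the same minimax rate as Gaussian deconvolution with variance of order $1/T$.

The dimension $D=\lceil e^T\rceil$ is needed only for the full strength of (6). By (11), any prescribed polynomial accuracy is reached with $D$ polynomial in $T$.

We have not sought the smallest constant $\bar v$, and we do not claim that the exponent $\kappa$ is optimal. We have taken the diffusion coefficient to be constant. The proof also uses the structure of the drift at infinity: when $H\ne1/2$, a single visit to a remote region enters all later values of $Y$, and it cannot be balanced by further visits. Whether (6) holds for arbitrary dissipative drifts remains open.

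## Appendix A

Throughout, we consider one subject and take $T$ large. The first lemma is an averaging estimate of the kind studied in [2].

**Lemma A.1.** *(i) Let $i\ge0$ be an integer and let $\widetilde X$ be adapted on $[i,i+1]$. Let $S\ge1$ be a random bound for the Lipschitz constant of $\widetilde X-W$ and, in case (C), for $\sup|\widetilde X|$. For deterministic $w\in L^2[i,i+1]$, the vector $\mathcal O(w)$ computed along $\widetilde X$ satisfies*
$$\|\mathcal O(w)\|^2\le C\|w\|_2^2\,(S^2+U),$$
*where $U\ge0$ is $\mathcal F_{i+1}$-measurable and $\mathbb E[e^U\mid\mathcal F_i]\le2$.*

*(ii) For $\widetilde X=X$, take $S_i=C(1+\sup_{[i,i+1]}|X|)$ in case (C) and $S_i=C$ in case (P). Let the $U_i$ have the properties of $U$ in (i). If $\pi_i\in[0,1]$, $0\le i<T$, are deterministic and $\sum\pi_i\le n'$, then*
$$\mathbb P\Big(\sum_i\pi_i(S_i^2+U_i)>Cn'\Big)\le2e^{-cn'T^{\kappa-1}}.$$

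*Proof.* (i) Assume $\|w\|_2=1$. By duality,
$$\|\mathcal O(w)\|^2\le CS^2+\int\langle\xi\rangle^{-2\theta}\Big|\int w(s)e^{\mathrm i\xi\widetilde X_s}ds\Big|^2d\xi .$$
Put $r=\langle\xi\rangle^{-1/H+\epsilon}$, with $\epsilon>0$ small. Discarding $s<i+r$ changes the inner integral by at most $\sqrt r$. For the other $s$, replace $e^{\mathrm i\xi\widetilde X_s}$ by
$$\zeta_s=\exp\big(\mathrm i\xi(\widetilde X_{s-r}+W_s-W_{s-r})\big),$$
at a cost of at most $|\xi|rS$. By (2), $|\mathbb E[\zeta_s\mid\mathcal F_{s-r}]|\le e^{-c\xi^2r^{2H}}$.

What remains is $\mathcal M_\xi=\int w(s)(\zeta_s-\mathbb E[\zeta_s\mid\mathcal F_{s-r}])\,ds$. Cut the domain into intervals $I$ of length $r$. The even pieces and the odd pieces form two martingale difference sequences, bounded by $2\sqrt r\|w\|_{L^2(I)}$. Azuma's inequality gives $\mathbb E[\exp(c|\mathcal M_\xi|^2/r)\mid\mathcal F_i]\le2$.

Finally,
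$$\langle\xi\rangle^{-2\theta}(r+\xi^2r^2)\le\langle\xi\rangle^{-2+\epsilon}+\langle\xi\rangle^{-1/H+2\epsilon}$$
is integrable, and so is $\langle\xi\rangle^{-2\theta}e^{-c\xi^2r^{2H}}$. By Jensen's inequality, we may take for $U$ a small multiple of $\int\langle\xi\rangle^{-2\theta}|\mathcal M_\xi|^2d\xi$.

(ii) Successive conditioning and Jensen's inequality give $\mathbb E\exp(\sum\pi_iU_i)\le2^{n'}$, which handles the $U_i$.

In case (C), put $o_i=\sup_{s\in[i,i+1]}|W_s-W_i|$. Variation of constants gives $S_i\le C+C\sum_{i'\le i}e^{-(i-i')/M}o_{i'}$. Hence
$$\sum\pi_iS_i^2\le Cn'+C\sum\pi_i'o_i^2,$$
with deterministic $\pi_i'\le C$ and $\sum\pi_i'\le Cn'$.

The Gaussian seminorm $(\sum\pi_i'o_i^2)^{1/2}$ has second moment at most $Cn'$. Increments of $W$ within unit intervals whose indices differ by $d\ge2$ have covariance at most $C|\alpha|d^{2H-2}$ in modulus. Summing over $d\le T$ bounds the weak variance of the seminorm by $CT^{1-\kappa}$. Gaussian concentration finishes the proof. ∎

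On window $j$, write $W_t-W_{t_j}=m_t+Z_t$, where $Z_t=\int_{t_j}^tK(t,s)\,dB_s$. The function $m$ is $\mathcal F_{t_j}$-measurable, and $Z$ is independent of $\mathcal F_{t_j}$. Put
$$\rho_j^2=\int_{t_j}^{t_{j+1}}(t-t_j)^{2\nu}\big(\dot m_t^2+(t-t_j)^2\ddot m_t^2\big)dt,\qquad F_t=\mathcal O\big(A(t,\cdot)\mathbf 1_{[0,t_j]}\big)\quad(t\in J_j).$$
A working window $j$ in block $k$ is *good* if
$$\rho_j^2+X_{t_j}^2+\int_{J_j}\|F_t-R_j\|^2dt+L^{-2\nu}\|R_j-R_{kL}\|^2\le C_2. \tag{14}$$
In case (P), we reduce $X_{t_j}$ modulo $2\pi$ here and below.

**Lemma A.2.** *There are $C_1$ and $C_2$, independent of $L$, with the following property. For each fixed $L$, outside a negligible event, at least half of the working windows are good and $\sum_k\Xi_k^2\le C_1L^{2\nu}n$.*

*Proof.* For integers $t\in[T/2,T]$, put
$$\omega_t(s)=(s/T)^\alpha(1+t-s)^{\alpha-1-\nu}\mathbf 1_{s\le t},\qquad c_{ti}=\|\omega_t\|_{L^2[i,i+1]}.$$
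Since $-1/2<\alpha<\nu$ and $\nu>0$, splitting at $s=T/4$ shows that $\sum_ic_{ti}\le C$ and $\sum_tc_{ti}\le C$. If $|w|\le\omega_t$, Lemma A.1(i) and the Cauchy–Schwarz inequality give
$$\|\mathcal O(w)\|^2\le C\sum_ic_{ti}\big(S_i^2+U_i(w)\big).$$

Let $\mathcal T$ be a set of such integers. For $t\in\mathcal T$, let $\Theta_t$ be a deterministic average of quantities $\|\mathcal O(w)\|^2$ with $|w|\le\omega_t$. The exponential bound on $U_i(w)$ is preserved by averaging. So Lemma A.1(ii), with $\pi_i$ proportional to $\sum_{t\in\mathcal T}c_{ti}$, gives
$$\mathbb P\Big(\sum_{t\in\mathcal T}\Theta_t>C|\mathcal T|\Big)\le2e^{-c|\mathcal T|T^{\kappa-1}}. \tag{15}$$

By (5), each of the following vectors is $\mathcal O(w)$ for a deterministic $w$.

- For $F_t-R_j$, we have $|w|\le C\omega_{t_j}$.
- For $R_j-R_{kL}$, we have $|w|\le CL^\nu\omega_{t_{kL}}$ on $[0,t_{kL}]$ and $|w|\le CL^\nu\omega_{t_j}$ afterwards. The first bound uses $\min(1,L/d)\le(L/d)^\nu$ with $d=1+t_{kL}-s$. The second uses $1+t_j-s\le CL$.
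- For $\int\chi_kQ$, the last two bounds hold with $j=(k+1)L$. Indeed, by (3), the weight of $\int\chi_k(t)A_t\,dt$ is
$$-c_H(Ts)^\alpha\int_s^\infty\big(t^{-2\alpha}\chi_k(t)\big)'(t-s)^\alpha dt .$$
It is bounded near the support of $\chi_k$, vanishes after it, and equals $\int\chi_k(t)A(t,s)\,dt$ before it.

Apply (15) with $\mathcal T$ a set of endpoints of windows or of blocks, averaging over the windows of a block where needed. This gives the bound on $\sum\Xi_k^2$. It also bounds the sum over $j$ of the last two terms of (14) by $CnL$. Lemma A.1(ii) does the same for $\sum X_{t_j}^2$.

It remains to bound $\sum\rho_j^2$, which is the squared norm of a Gaussian vector. By (2), this vector is the image of $dB$ under a kernel supported on $s<t_j\le t\le t_{j+1}$ and bounded by
$$C|\alpha|(s/T)^\alpha(t-t_j)^\nu(t-s)^{-\alpha-1}.$$
Since $\nu>\alpha$, we get $\mathbb E\rho_j^2\le C$. On $s\ge T/4$, use $(t-t_j)^\nu\le C\min(1,t-s)^\nu$ and Young's inequality to bound the operator norm by $CT^{\max(-\alpha,0)}$. On $s<T/4$, the Hilbert–Schmidt norm is at most $CT^{-\alpha}$. The weak variance is therefore at most $CT^{1-\kappa}$. Gaussian concentration gives $\sum\rho_j^2\le CnL$ outside a negligible event.

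The left sides of (14) thus sum to at most $CnL$. There are at least $nL/2$ working windows, so $C_2=4C$ has the required property. ∎

In the next lemma we fix a window, write $J=J_j$, and condition on $\mathcal F_{t_j}$. We write $|\cdot|_p$ for the norm of $L^p(\Omega)$. For $t\in J$, put
$$q_\xi(t)=\langle\xi\rangle^{-\theta}A\big[\mathbf 1_{[t-1,t]}e^{\mathrm i\xi Z}\big](t).$$
For $0<r\le1$ and $\delta>0$, let $\varrho$ be the ramp that is zero before $t-r$, equals $\delta$ after $t-r/2$, and is linear in between. If $v(t)$ is a functional of $Z$ up to time $t$, let $v^{r,\delta}(t)$ be its value at $Z+\varrho$. We say that $v$ has *frequency* $\xi$ and *size* $g$ if, for all such $t,r,\delta$,
$$|v(t)|_4\le g(t),\qquad |v^{r,\delta}(t)-e^{\mathrm i\xi\delta}v(t)|_4\le g(t)\,\delta r^{-H}.$$
Fix $\varsigma$ with $1/2<\varsigma<\min(1,1/(2H))$.

**Lemma A.3.** *(i) The process $q_\xi$ has frequency $\xi$ and size $C$.*

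*(ii) If $v$ has frequency $\xi$ and size $g$, then for every interval $I\subset J$ with $|I|\le1$,*
$$\mathbb E\Big|\int_Iv\,\overline{q_{\xi'}}\Big|^2\le C\langle\xi-\xi'\rangle^{-2\varsigma}\,|I|^{1-2\varsigma H}\int_Ig^2 .$$

*(iii) We have $|q_\xi(t)-\mathbb E[q_\xi(t)\mid\mathcal F_{t-1}]|_2\ge c|\xi|/\langle\xi\rangle$. Also, the conditional variance of $A[\mathbf 1_{[t-1,t]}Z](t)$ given $\mathcal F_{t-1}$ lies in $[c,C]$.*

*Proof.* Put $\tau=\langle\xi\rangle^{-1/H}$, so that $\tau^\alpha=\langle\xi\rangle^\theta$. Note that $|Z_t-Z_s|_4\le C|t-s|^H$.

(i) We first show that, for deterministic $w$ supported in $[t_j+2,t_{j+1}]$,
$$\Big|\int w(s)e^{\mathrm i\xi Z_s}ds\Big|_4\le C\tau^{1/2}\|w\|_2. \tag{16}$$
This is immediate for $|\xi|\le1$. Otherwise, the mean is at most $Ce^{-c\xi^2}\|w\|_2$ in modulus. By (2), the integrand at time $s'$ in the Clark–Ocone formula is bounded by
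$$C|\xi|\int_{s>s'}|w(s)|\,(s-s')^{-\alpha}e^{-c\xi^2(s-s')^{2H}}ds .$$
By Young's inequality, this deterministic function of $s'$ has $L^2$-norm at most $C|\xi|\tau^{1-\alpha}\|w\|_2\le C\tau^{1/2}\|w\|_2$. The Burkholder inequality gives (16).

Now use (4) with $r=\tau$. The first two terms have $L^4$-norm at most $C\tau^\alpha$, by the increment bound on $Z$. So does the third, by (16). Hence $|q_\xi(t)|_4\le C$. Next,
$$q_\xi^{r,\delta}(t)-e^{\mathrm i\xi\delta}q_\xi(t)=\langle\xi\rangle^{-\theta}\int_{t-1}^{t-r/2}A(t,s)\big(e^{\mathrm i\xi\varrho(s)}-e^{\mathrm i\xi\delta}\big)e^{\mathrm i\xi Z_s}ds .$$
By (16), its $L^4$-norm is at most $C\langle\xi\rangle^{-\theta}\tau^{1/2}|\xi|\delta r^{\alpha-1/2}\le C\delta r^{-H}$.

(ii) Put $\zeta=v\,\overline{q_{\xi'}}$ and $d=|\xi-\xi'|$. Then $|\zeta(t)|_2\le Cg(t)$. Suppose that $dr^H\ge1$, and take $\delta=\pi/d$. Since $e^{\mathrm i(\xi-\xi')\delta}=-1$, Hölder's inequality gives
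$$|\zeta^{r,\delta}(t)+\zeta(t)|_2\le Cg(t)\,\delta r^{-H}.$$
Adding $\varrho$ to $Z$ shifts $dB$ on $[t-r,t]$ by $\mathcal K\dot\varrho$. By (4), this function has $L^2$-norm at most $C\delta r^{-H}\le C$. The Cameron–Martin density of the shift is independent of $\mathcal F_{t-r}$ and is within $C\delta r^{-H}$ of $1$ in $L^2$. Hence
$$\big|\mathbb E[\zeta^{r,\delta}(t)-\zeta(t)\mid\mathcal F_{t-r}]\big|_2\le Cg(t)\,\delta r^{-H}.$$
Combining these bounds, we obtain for all $d$ and all $r\le1$
$$\big|\mathbb E[\zeta(t)\mid\mathcal F_{t-r}]\big|_2\le Cg(t)\min\Big(1,\frac1{dr^H}\Big)\le Cg(t)\langle d\rangle^{-\varsigma}r^{-\varsigma H}. \tag{17}$$

We conclude with the dyadic martingale argument of stochastic sewing [14]. Put $r_k=2^{-k}|I|$. In $L^2$,
$$\zeta(t)=\mathbb E[\zeta(t)\mid\mathcal F_{t-r_0}]+\sum_{k\ge0}\zeta_k(t),\qquad \zeta_k(t)=\mathbb E[\zeta(t)\mid\mathcal F_{t-r_{k+1}}]-\mathbb E[\zeta(t)\mid\mathcal F_{t-r_k}].$$
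The variables $\zeta_k(t)$ and $\zeta_k(t')$ are orthogonal when $|t-t'|\ge r_k$. So (17) gives
$$\mathbb E\Big|\int_I\zeta_k\Big|^2\le C\langle d\rangle^{-2\varsigma}r_k^{1-2\varsigma H}\int_Ig^2 .$$
By the Cauchy–Schwarz inequality, the first term of the expansion obeys the same bound with $k=0$. Summing the square roots proves (ii).

(iii) Let $r=\epsilon\tau$ and $\varrho_1(s)=(s-t+r)_+$. Put $\mathcal B=\int_{t-r}^t\mathcal K\dot\varrho_1\,dB$. Then $|\mathcal B|_2\le Cr^{\alpha+1/2}$, and $\operatorname{Cov}(Z_s,\mathcal B)=\varrho_1(s)$ for $s\le t$. With $\varphi(s)=\mathbb Ee^{\mathrm i\xi(Z_s-Z_{t-r})}$, Gaussian integration by parts gives
$$\mathbb E\big[q_\xi(t)\,\mathcal B\,e^{-\mathrm i\xi Z_{t-r}}\big]=\mathrm i\xi\langle\xi\rangle^{-\theta}A[\varrho_1\varphi](t).$$
We have $\varphi(t-r)=1$ and $|\varphi(s)-\varphi(s')|\le|\xi||s-s'|^H$. So (4) yields
$$\mathcal K[\varrho_1\varphi](t)=c_Hr^{1+\alpha}\Big(\frac1{1+\alpha}+O(\epsilon^H)+O(1/T)\Big).$$
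Fix $\epsilon$ small. The variable $\mathcal Be^{-\mathrm i\xi Z_{t-r}}$ has conditional mean zero given $\mathcal F_{t-1}$. The Cauchy–Schwarz inequality therefore gives the lower bound $c|\xi|\langle\xi\rangle^{-\theta}r^{1/2}\asymp|\xi|/\langle\xi\rangle$.

For the last claim, take $r=1$ and use $\operatorname{Cov}(A[\mathbf 1_{[t-1,t]}Z](t),\mathcal B)=A\varrho_1(t)\ge c$. The upper bound follows from (4). ∎

**Lemma A.4.** *Let $b_0=b-\bar b$, where $\bar b$ is the mean of $b$. Then $\int_0^T(\mathcal Kb_0)^2\le CT$ and $\inf_{z\in\mathbb R}\|Ab-z\|_{L^2(J_j)}\ge c$.*

*Proof.* Use (4) with $r=\min(1,t)$. It shows that $\mathcal Kb_0$ is locally square integrable, since its singularities at zero and at the jumps have exponent at least $\min(\alpha,0)>-1/2$.

Fix $d>1$ and let $t\to\infty$. On $t-s\le d$, replacing $(s/t)^\alpha$ by $1$ costs $O(1/t)$. The range $s\le1$ also contributes $O(1/t)$. Since $b_0$ has a bounded primitive, integration by parts bounds the contribution of $1<s<t-d$ by $Cd^{\alpha-1}+o(1)$.

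Hence $\mathcal Kb_0(t)-\widetilde b(t)\to0$, where $\widetilde b$ is periodic. Its Fourier coefficient at a frequency $\omega\ne0$ is that of $b_0$ multiplied by a nonzero constant times $(\mathrm i\omega)^{-\alpha}$. So $\widetilde b$ is not constant. Both claims follow, because $A\bar b$ is constant, $(T/t)^\alpha$ varies by $O(1/T)$ on $J_j$, and $J_j$ contains a full period. ∎

**Lemma A.5.** *There are $c_0,p_0>0$, independent of $L$, with the following property. If $\Gamma\ge CL^2$, then every good window satisfies*
$$\mathbb P\Big(\int_{J_j}u^2\ge c_0\ \Big|\ \mathcal F_{t_j}\Big)\ge p_0 .$$

*Proof.* Condition on $\mathcal F_{t_j}$, and write $h=h^k$ and $J=J_j$. For $c_0\le1$, it suffices to bound from below the probability of
$$\mathcal G=\Big\{\int_J(u^0)^2\ge c_0,\ \ \sup_{t\in J}\Big\|\int_{t_j+3}^tu^0Q\Big\|<\Gamma\Big\}.$$
We regard $\mathcal G$ as a set of paths on the window.

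**Step 1: change of law.** Let $\chi$ be a fixed smooth transition from $0$ on $[t_j,t_j+1]$ to $1$ on $[t_j+2,t_{j+1}]$. Let $y$ be an independent uniform variable, on $[0,2\pi]$ in case (P) and on $[-2r_0,2r_0]$ in case (C). The constant $r_0$ is fixed in Step 3. Put
$$\widetilde X=X_{t_j}+m+Z+\Upsilon,\qquad \Upsilon=\chi\cdot(y-X_{t_j}-m).$$
Then $\widetilde X=y+Z$ after $t_j+2$. On the window, $\widetilde X$ solves (1) with $dB$ replaced by $dB+\mathcal Kw\,dt$, where
$$w=\big(\dot\Upsilon-a(\widetilde X)-\phi b\big)\mathbf 1_{[t_j,t_{j+1}]}.$$

By (14) and the Cauchy–Schwarz inequality, $m$ is bounded and, for $0<r\le\ell$,
$$\int_{t_j+r}^{t_{j+1}}|m_t-m_{t-r}|^2dt\le Cr^{2-2\nu}\le Cr^{2H}.$$
Also $\|\dot\Upsilon\|_\infty+\|\ddot\Upsilon\|_2\le C$. In the norm of $L^2([t_j,t_{j+1}]\times\Omega)$, and uniformly in $y$, it follows that
$$\|w\|\le C,\qquad \|w-w(\cdot-r)\|\le Cr^{\min(1/2,\gamma H)} .$$
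This exponent exceeds $-\alpha$. So (4) with $r=\ell$ and Minkowski's inequality give $\mathbb E\int_{t_j}^{t_{j+1}}(\mathcal Kw)^2\le C$.

We now use Föllmer's inequality [16]: if $v$ is adapted, the law of $B+\int v$ has relative entropy at most $\frac12\mathbb E\int v^2$ with respect to Wiener measure. Relative entropy decreases under the solution map, and it is convex under mixing over $y$. So the law $\widetilde{\mathbb P}$ of $\widetilde X$ has relative entropy at most $C$ with respect to the conditional law $\mathbb P$ of $X$. Hence
$$\widetilde{\mathbb P}(\mathcal G)\,\log\frac1{\mathbb P(\mathcal G)}\le C+\log2 .$$
It therefore suffices to prove $\widetilde{\mathbb P}(\mathcal G)\ge c$, with $c$ independent of $L$. From now on, everything on the window is computed along $\widetilde X$.

**Step 2: upper bounds.** For $t\in J$, split $A_t=F_t+O_t+P_t$ according to the time intervals $[0,t_j]$, $[t_j,t-1]$ and $[t-1,t]$. Lemma A.1(i) gives $\mathbb E\|O_t\|^4\le C$.

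Let $P_t^1,P_t^2,P_t^3$ be the three components of $P_t$. By (4), $P^1$ is deterministic and bounded in $L^2(J)$, and $|P_t^2|_4\le C$. Fourier inversion gives
$$\langle P_t^3,h\rangle=\int\widehat h_3(\xi)e^{\mathrm i\xi y}\langle\xi\rangle^\theta q_\xi(t)\,d\xi. \tag{18}$$
The interchange with $A$ is valid because $\widehat h_3(\xi)=O(\xi^{-2})$ and $\theta<1$. By duality, every real $v$ satisfies
$$\Big\|\int_IvP^3\Big\|^2\le\int\Big|\int_Iv\,\overline{q_{\xi'}}\Big|^2d\xi'. \tag{19}$$
Take $v=\langle P^3,h\rangle$ and apply Plancherel's identity in $y$. For $|I|\le1$, Lemma A.3(ii) and $2\varsigma>1$ give
$$\mathbb E\Big\|\int_I\langle P^3,h\rangle P^3\Big\|^2\le C\iint\langle\xi\rangle^{2\theta}|\widehat h_3(\xi)|^2\,\mathbb E\Big|\int_Iq_\xi\overline{q_{\xi'}}\Big|^2d\xi\,d\xi'\le C\|h_3\|^2|I|^{2-2\varsigma H}. \tag{20}$$
Pairing the vector on the left with $h_3$, we also obtain
$$\mathbb E\Big(\int_J\langle P^3,h\rangle^2\Big)^2\le C\|h_3\|^4. \tag{21}$$

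Put $E_t=Q_t-P_t^3$ and $e_t=\langle E_t,h\rangle-\Psi_j/\ell$, so that $u^0=\langle P^3,h\rangle+e$. Let
$$g(t)=C\big(L+|P_t^1|+\|F_t-R_j\|\big).$$
By (14), $\int_Jg^2\le CL^2$, and $g(t)$ bounds the $L^4$-norms of $E_t$ and $e_t$. Adding a ramp to $Z$ changes only the term $P_t^2$ of $e_t$, and by at most $C\delta r^\alpha\le C\delta r^{-H}$. So for each $y$, the process $e$ has frequency $0$ and size $g$.

Now (19), (20) and Lemma A.3(ii) give
$$\mathbb E\Big\|\int_Iu^0P^3\Big\|^2\le C|I|^{1-2\varsigma H}\int_Ig^2 .$$
Sum this over the dyadic intervals of each generation, take square roots, and sum over the generations. The result is $\mathbb E\sup_t\|\int_{t_j+3}^tu^0P^3\|\le CL$. Moreover, $\mathbb E\int_J|u^0|\|E\|\le CL^2$. Therefore
$$\widetilde{\mathbb P}\Big(\sup_{t\in J}\Big\|\int_{t_j+3}^tu^0Q\Big\|\ge\Gamma\Big)\le CL^2/\Gamma. \tag{22}$$

**Step 3: lower bound.** Use a tilde to denote centering conditionally on $y$ and $\mathcal F_{t-1}$. Then
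$$\widetilde u^0_t=h_2\widetilde P_t^2+\langle\widetilde P_t^3,h\rangle .$$
The variable $\widetilde P_t^2$ does not depend on $y$, and its variance lies in $[c,C]$. By (18), Plancherel's identity and Lemma A.3(iii),
$$\int_{\mathbb G}\mathbb E\big[\langle\widetilde P_t^3,h\rangle^2\mid y\big]\,dy\ge c\int\xi^2\langle\xi\rangle^{2\theta-2}|\widehat h_3|^2d\xi\ge c\|h_3\|^2. \tag{23}$$
In case (P), the last inequality holds because $\widehat h_3(0)=0$. In case (C), let $|\xi|\le1$ and integrate $h_3'$ against a smooth compactly supported function whose derivative is $e^{-\mathrm i\xi x}$ on $[-M,M]$. This bounds $|\widehat h_3(\xi)|^2$ by a constant times the middle term of (23), which gives the last inequality.

Put $h'=(0,h_2,h_3)$. We claim that
$$\mathbb E(u_t^0)^2\ge c\|h'\|^2. \tag{24}$$
In case (P), this follows from (23).

In case (C), when $|y|>r_0$, the expression (18) vanishes unless $\sup|Z|\ge r_0-M$. By Plancherel's identity, the Cauchy–Schwarz inequality and $|q_\xi(t)|_4\le C$, the part $|y|>r_0$ of the first integral in (23) is at most $\epsilon^2\|h_3\|^2$, where $\epsilon\to0$ as $r_0\to\infty$. Let $\Sigma$ be the norm of $\widetilde u_t^0$ in $L^2([-2r_0,2r_0]\times\Omega)$. Restricting to $|y|>r_0$ and to $|y|\le r_0$ gives, respectively,
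$$\Sigma\ge c\sqrt{r_0}\,|h_2|-\epsilon\|h_3\|,\qquad \Sigma\ge(c-\epsilon)\|h_3\|-C\sqrt{r_0}\,|h_2| .$$
Here $c$ and $C$ do not depend on $r_0$. For $r_0$ fixed and large enough, these inequalities imply (24).

Finally, write
$$u_t^0=h_1Ab(t)+z+u_t',\qquad u_t'=\langle F_t-R_j+O_t+P_t,\,h'\rangle,$$
where $z$ is $\mathcal F_{t_j}$-measurable and does not depend on $t$. By (14) and Step 2, in particular (21), we have $\mathbb E\|u'\|_{L^2(J)}^4\le C\|h'\|^4$.

Put $\sigma^2=\mathbb E\int_J(u^0)^2$. Since $\|h\|=1$, Lemma A.4 and (24) give
$$\sigma\ge\max\big(c\|h'\|,\ c|h_1|-C\|h'\|\big)\ge c .$$
The nonrandom function $h_1Ab+z$ has $L^2(J)$-norm at most $\sigma+C\le C\sigma$. Hence $\mathbb E(\int_J(u^0)^2)^2\le C\sigma^4$. The Paley–Zygmund inequality gives $c_0\in(0,1]$ and $c_1>0$, independent of $L$, such that
$$\widetilde{\mathbb P}\Big(\int_J(u^0)^2\ge c_0\Big)\ge2c_1 .$$
By (22), $\widetilde{\mathbb P}(\mathcal G)\ge c_1$ as soon as $\Gamma\ge CL^2/c_1$. Step 1 completes the proof. ∎
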